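# Exactly Which Temporal Properties of a Probabilistic Automaton Can Be Learned from Its Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic automaton that is learned from finite traces is typically queried for temporal properties of its infinite runs. We determine which PCTL\* queries can be answered correctly in the limit when the source is an arbitrary finite automaton with hidden states and real transition probabilities. A formula is identifiable if and only if it is equivalent to a Boolean combination of probabilistic LTL formulas, and this combination can be constructed from the formula. Whether a given formula is identifiable is undecidable. Nevertheless, a single penalized likelihood score identifies all identifiable formulas. For deterministic sources it identifies all of PCTL\*. This settles two open questions of Jaeger. We also show that the learned model approximates all ω-regular probabilities simultaneously, at almost the parametric rate, with a relative error that grows only polynomially with the size of the property automaton.

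## 1 Introduction

When no formal model of a system is available for verification, one can learn a probabilistic automaton from observed traces and run a model checker on the result [15, 16]. The traces are finite, and show only the labels of states. The specifications are written in probabilistic linear time logic (PLTL), probabilistic computation tree logic (PCTL), or their common extension PCTL\* [1]. They speak about infinite runs, and may refer to the hidden states. Jaeger [14] developed a notion of identifiability to describe which queries survive such a mismatch. He contrasted the identifiability of PLTL for deterministic automata with the non-identifiability of PCTL for non-deterministic ones. He left open whether PCTL is identifiable for deterministic automata, and whether PLTL is identifiable for non-deterministic ones.

Behind these two questions lies a larger one: where exactly is the boundary of what can be learned? Some formulas with nested probability operators are identifiable, so one might hope for a branching-time language that is learnable and goes beyond linear time.

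We answer both open questions positively, and show that PCTL\* contains no such language. Up to equivalence, its identifiable formulas are exactly the Boolean combinations of PLTL formulas. The negative half of this result applies to every learning method. The positive half is achieved by one score function, which needs no bound on the number of states or on the smallest transition probability. We then prove that linear-time probabilities are learned at almost the rate $n^{-1/2}$, although the parameters of the automaton need not be identifiable at all.

When all transition probabilities are rational, the distribution of a probabilistic automaton can be identified exactly in the limit [10, 12]. With real parameters this is impossible, and approximation is not enough, because temporal properties are discontinuous in the distribution. Convergence of LTL probabilities was proved for deterministic sources in [15, 16]. Cover [7] and Dembo and Peres [9] showed how discontinuous hypotheses can be decided in the limit, one hypothesis at a time. Our score combines their idea of favoring exceptional parameter sets with the likelihood bound of Barron and Cover [2], so as to obtain one model for all queries.

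The closest relative of our characterization is the theorem of Clarke and Draghicescu [5], by which a CTL\* formula is expressible in LTL only if it is equivalent to the result of deleting its path quantifiers. Our proof uses a refinement of Markov chains that Courcoubetis and Yannakakis [6] introduced for LTL model checking. Expressive completeness results for probabilistic logics have been obtained with respect to bisimulation [20]. We are not aware of an earlier one for trace equivalence.

On the quantitative side, it is known that errors cannot be controlled uniformly over all of LTL [3, 8]. Positive results have been obtained for chains with observed states [3], and for chains with the same graph and nearby parameters [18]. Our bound compares automata with different graphs, and uses only the probabilities of short words. It is a robust form of the classical theorem that short words decide trace equivalence [17].

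Section 2 fixes the setting. Section 3 introduces the score and answers the two open questions. Section 4 characterizes the identifiable formulas, and Section 5 gives rates and a PAC bound.

## 2 Automata, Queries and Data

Let $\Sigma$ be a finite alphabet containing two distinct letters $a,b$. Logarithms are to base 2.

**Definition 1.** *A* probabilistic automaton *$M$ consists of states $1,\dots,m$, of which $1$ is initial, a labeling $L$ of the states by letters, and a stochastic matrix $\theta$. It is* deterministic *if no state has two distinct successors with the same label. Its* skeleton *$G$ consists of $m$, $L$, and the set $E$ of transitions with positive probability.*

We write $M=(G,\theta)$, where $\theta$ ranges over the set $\Theta_G\subseteq(0,1]^E$ of parameter vectors with row sums one. The smallest positive transition probability is $p_M$. A *model class* is a set of automata in which membership depends only on the skeleton. Examples are the class $\mathcal M^{nd}$ of all automata and the class $\mathcal M^d$ of deterministic ones.

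The *trace* of a run is its sequence of labels. The distribution of the trace is $P_M$, and $P_M(w)$ is the probability that the trace begins with the word $w$. We write $M\sim M'$ if $P_M=P_{M'}$.

The path formulas of PCTL\* are

$$\psi ::= x \mid \neg\psi \mid \psi\wedge\psi \mid \bigcirc\psi \mid \psi\,\mathsf U\,\psi \mid P_I\psi ,$$

where $x\in\Sigma$ and $I$ is an interval with rational endpoints. A run satisfies $P_I\psi$ if the probability of $\psi$ from its first state lies in $I$. We use the usual abbreviations $\Diamond$, $\Box$, $P_{>r}$, $P_{=r}$. A *state formula* is a Boolean combination of letters and formulas $P_I\psi$, and $M\models\phi$ means that $\phi$ holds at the initial state. An LTL formula is one without $P$. A PLTL formula is $P_I\psi$ with $\psi$ in LTL. PCTL is the usual fragment [1]. Equivalence of formulas always refers to finite automata.

A *property automaton* $A$ is a complete deterministic Muller automaton over $\Sigma$. It has $|A|$ states, and $P_M(A)$ is the probability that it accepts the trace. Every ω-regular language, and hence every LTL formula, has a property automaton.

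As in [14], a dataset $D_n=(s_1,\dots,s_n)$ consists of prefixes of $n$ independent traces. Their lengths $l_i\ge1$ are i.i.d. and independent of the traces. We assume that the length distribution has finite mean and unbounded support, as a geometric distribution does. The likelihood is $Lhood(M,D_n)=\prod_iP_M(s_i)$.

**Definition 2.** *Let $\mathcal M$ be a model class, and $\phi$ a* query*, i.e., a Boolean function of the model. Then $\phi$ is* identifiable *in $\mathcal M$ if some function of $D_n$ equals $\phi(M)$ with probability tending to one, for every source $M\in\mathcal M$. It is* determined at *$M$ if $\phi(M')=\phi(M)$ for all $M'\in\mathcal M$ with $M'\sim M$. It is* invariant *if it is determined at every $M\in\mathcal M$.*

Trace equivalent automata generate identically distributed data, so identifiable queries are invariant. *Consistent $\sigma$-identifiability* [14, Definition 7] is the stronger requirement that, with probability tending to one, all maximizers of a score $\sigma$ give the correct answer.

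**Definition 3.** *A query is* definable *if, on every $\Theta_G$, it is a finite Boolean combination of conditions $f(\theta)>0$ with integer polynomials $f$.*

**Lemma 1.** *(i) Let $G$ have $m$ states, and let $A$ be a property automaton. There are polynomials $U$ and $V\neq0$, with non-negative integer coefficients and degree at most $m|A|$, such that $P_{(G,\theta)}(A)=U(\theta)/V(\theta)$ on $\Theta_G$.*

*(ii) Every PCTL\* state formula is definable.*

*Proof.* (i) The product of $(G,\theta)$ with $A$ is a Markov chain with $m|A|$ states. Its graph does not depend on $\theta$, and its transition probabilities are coordinates of $\theta$. Almost surely it enters a bottom strongly connected component and visits all states of that component infinitely often. So $P_{(G,\theta)}(A)$ is the probability of entering one of a fixed set of bottom components. If the chain starts in a bottom component, this is the constant 0 or 1.

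Otherwise we use the forest formula [11, Chapter 6, §3]. A forest assigns one outgoing edge to each transient state without creating a cycle, and its weight is the product of the probabilities of these edges. The probability of entering a given bottom component is the total weight of the forests that lead from the start to that component, divided by the total weight of all forests. This has the stated form.

(ii) We show by induction that the truth of $P_I\psi$ at each state $q$ is definable. By the induction hypothesis, $\Theta_G$ splits into finitely many definable pieces, on each of which every $P$-subformula of $\psi$ holds at a fixed set of states. On one piece, $\psi$ is an LTL property of the sequence of states. Apply (i), with the states as labels and $q$ as initial state. The condition $U/V\in I$ is definable. ∎

A good approximation of the data distribution does not by itself give correct answers.

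*Example 1.* (a) Let $M_\epsilon$ stay in an initial $a$-state with probability $1-\epsilon$, and otherwise move to an absorbing $b$-state. As $\epsilon\to0$, all word probabilities converge to those of $M_0$. But $\Diamond b$ has probability 1 for $\epsilon>0$, and probability 0 in $M_0$.

(b) A fair coin satisfies $P_{\ge1/2}\bigcirc a$. The coin fitted to its data by maximum likelihood violates this formula with probability tending to $1/2$.

## 3 Identification by Score Maximization

For each skeleton $G$, let $f_{G,1},f_{G,2},\dots$ be an effective enumeration of the integer polynomials in its parameters. For $M=(G,\theta)$ with $m$ states define

$$h(M)=m^2+\lceil\log(1/p_M)\rceil+\sum_{j\ge1}2^{-j}\,\mathbf 1[f_{G,j}(\theta)\ne0]. \tag{1}$$

The second term addresses Example 1(a). The third addresses Example 1(b), by giving a small reward for each equation that holds exactly. Let $g\geq1$ satisfy $g(n)/\log n\to\infty$ and $g(n)/n\to0$. Our score is

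$$\sigma(M,D_n)=\log Lhood(M,D_n)-g(n)h(M). \tag{2}$$

In the terminology of [14], this is a penalized likelihood score with the single bias feature $-h$. It does not depend on any query language.

Each summand in (1) is lower semicontinuous on $\Theta_G$. An upper bound on $h$ confines $M$ to finitely many skeletons, and to a compact subset of each $\Theta_G$. Hence $\sigma(\cdot,D_n)$ attains its maximum on every nonempty model class. We call any model whose score is within 1 of this maximum a *learned model*.

Let $\mu_M$ be the distribution of one sample string, and let $H$ be the Hellinger distance, given by $H(M,M')^2=1-\sum_w\sqrt{\mu_M(w)\mu_{M'}(w)}$. The total variation distance of $\mu_M$ and $\mu_{M'}$ lies between $H^2$ and $\sqrt2H$. Applying this to the event that the string begins with $w$ gives

$$|P_M(w)-P_{M'}(w)|\le\frac{\sqrt2\,H(M,M')}{\Pr(l_1\ge|w|)}. \tag{3}$$

**Lemma 2.** *Let the data be generated by $M^*$. Almost surely, for all large $n$, all $m$, and all $M$ with $m$ states,*

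$$\log\frac{Lhood(M,D_n)}{Lhood(M^*,D_n)}\le-nH(M,M^*)^2+17m^2\log n. \tag{4}$$

*Proof.* Write $\Lambda(M)$ for the likelihood ratio. Almost surely $\sum_{i\le n}l_i=O(n)$ and $P_{M^*}(s_i)\ge p_{M^*}^{\,l_i}$. Thus $\log\Lambda(M)\le O(n)$ uniformly in $M$, which proves (4) for $m>n$.

Let $m\le n$. Obtain $\bar M$ from $M$ by replacing each $\theta_{qq'}$ with $\lceil n^3\theta_{qq'}\rceil$ and normalizing the rows. For large $n$, at most $|\Sigma|^m(n^3+1)^{m^2}\le n^{5m^2}$ automata with $m$ states arise in this way. For each of them,

$$E\sqrt{\Lambda(\bar M)}=\big(1-H(\bar M,M^*)^2\big)^n\le2^{-nH(\bar M,M^*)^2}.$$

By Markov's inequality, the bound

$$\log\Lambda(\bar M)\le-2nH(\bar M,M^*)^2+16m^2\log n$$

fails with probability at most $n^{-8m^2}$. The sum of these probabilities over all $m\le n$ and all $\bar M$ is at most $n^{-2}$. By the Borel–Cantelli lemma, the bound almost surely holds for all $\bar M$ once $n$ is large.

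The rounding gives $\bar\theta\ge\theta/(1+n^{-2})$ in every coordinate. Therefore

$$P_{\bar M}(w)\ge(1+n^{-2})^{-|w|}P_M(w)\ge(1-|w|n^{-2})P_M(w).$$

The first inequality yields $\log\Lambda(M)\le\log\Lambda(\bar M)+O(1/n)$. The second bounds the total variation distance of $\mu_M$ and $\mu_{\bar M}$ by $E[l_1]n^{-2}$. By the triangle inequality, $H(M,M^*)^2\le2H(\bar M,M^*)^2+2E[l_1]n^{-2}$. Together these estimates give (4). ∎

**Theorem 1.** *Let $\mathcal M$ be a model class, and let the data be generated by $M^*\in\mathcal M$. Almost surely the following hold.*

*(i) For all large $n$, every learned model $M$ satisfies $h(M)\le h(M^*)+1$ and $H(M,M^*)^2\le(h(M^*)+1)\,g(n)/n$.*

*(ii) For every definable query $\phi$ that is determined at $M^*$ there is an $n_\phi$ such that, for $n\ge n_\phi$, every learned model $M$ satisfies $\phi(M)=\phi(M^*)$.*

*(iii) For all large $n$, every learned model assigns probability 0, and probability 1, to exactly the same ω-regular languages as $M^*$.*

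*Proof.* Fix a data sequence for which Lemma 2 holds. Every $N\in\mathcal M$ with $N\sim M^*$ has the same likelihood as $M^*$. Compare its score with that of a learned model $M$, using (4) and $m^2\le h(M)$. For large $n$ we obtain

$$nH(M,M^*)^2+\big(g(n)-17\log n\big)h(M)\le g(n)h(N)+1. \tag{5}$$

Taking $N=M^*$ proves (i).

Suppose that (ii) or (iii) fails. Choose an offending learned model $M_n$ for infinitely many $n$. By (i) we can pass to a subsequence on which $M_n=(G,\theta_n)$ has a fixed skeleton and $\theta_n\to\theta\in\Theta_G$. Then $N=(G,\theta)$ belongs to $\mathcal M$. By (i) and (3), $P_N(w)=\lim P_{M_n}(w)=P_{M^*}(w)$ for every $w$. So $N\sim M^*$.

By Lemma 1(i), whether $P_M(A)=0$ depends only on the skeleton of $M$. By complementation the same holds for probability 1. Thus no $M_n$ in the subsequence violates (iii).

For (ii), apply (5) to this limit $N$. It gives $\limsup h(M_n)\le h(N)$. Suppose that $f_{G,j}(\theta)=0$, but $f_{G,j}(\theta_n)\ne0$ for infinitely many $n$. Along those $n$, lower semicontinuity of the other summands in (1) and Fatou's lemma give

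$$\liminf h(M_n)\ge h(N)+2^{-j},$$

which is impossible. So each integer polynomial that vanishes at $\theta$ eventually vanishes at $\theta_n$. Each of the others eventually has the same sign at $\theta_n$ as at $\theta$, by continuity. Since $\phi$ depends on finitely many signs, eventually $\phi(M_n)=\phi(N)=\phi(M^*)$. This contradicts the choice of the $M_n$. ∎

The two questions of [14] can now be answered.

**Corollary 1.** *For the score (2), PLTL is consistently $\sigma$-identifiable in $\mathcal M^{nd}$, and PCTL\* is consistently $\sigma$-identifiable in $\mathcal M^d$.*

*Proof.* By Lemma 1 and Theorem 1(ii), only invariance has to be checked. For PLTL it is immediate. In a deterministic automaton, the finite paths from the initial state correspond bijectively to the nonempty words $w$ with $P_M(w)>0$. The step from $w$ to $wx$ has probability $P_M(wx)/P_M(w)$. Thus $P_M$ determines the unfolding of $M$ into a tree, and with it the truth of every PCTL\* formula. ∎

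For these two classes a learned model can be computed, provided $g$ is computable and integer-valued. Truncating the series in (1) after $\lceil\log g(n)\rceil$ terms changes the score by an amount in $[0,1]$. Any automaton with positive likelihood yields a bound on $m$ and $1/p_M$ for the maximizers. Within these bounds, maximizing the truncated score is a first-order problem over the real field, and hence is solvable by quantifier elimination.

## 4 The Identifiable Fragment of PCTL\*

In this section the model class is $\mathcal M^{nd}$. By Theorem 1, it remains to find the invariant formulas. The idea is that a hidden state may contain advance information about the trace without changing its distribution. If it contains enough, then all nested probabilities are 0 or 1.

Call $P_I\psi$ *guarded* if $\psi$ is a Boolean combination of letters and formulas that begin with $\bigcirc$. Every state formula can be rewritten as a Boolean combination of guarded formulas, as follows. A letter $x$ becomes $P_{=1}x$. Given $P_I\psi$, apply

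$$\psi_1\,\mathsf U\,\psi_2\;\equiv\;\psi_2\vee\big(\psi_1\wedge\bigcirc(\psi_1\,\mathsf U\,\psi_2)\big) \tag{6}$$

recursively, until $\psi$ is a Boolean combination of letters, $\bigcirc$-formulas, and $P$-formulas $\chi_1,\dots,\chi_j$. The $\chi_i$ depend only on the first state of the run. Hence

$$P_I\psi\;\equiv\;\bigvee_{v\in\{\mathit{true},\mathit{false}\}^j}\Big(\bigwedge_i(\chi_i\leftrightarrow v_i)\wedge P_I\psi_v\Big),$$

where $\psi_v$ has the constants $v_i$ in place of these occurrences of the $\chi_i$. Each $P_I\psi_v$ is guarded. The $\chi_i$ have smaller nesting depth, and are treated recursively.

**Definition 4.** *The* erasure *$\psi^\circ$ of a path formula is the LTL formula obtained by keeping all letters, Boolean operators and temporal operators, and putting*

$$(P_I\chi)^\circ=\begin{cases}\mathit{true}&\text{if }0\in I,\ 1\in I\\ \chi^\circ&\text{if }0\notin I,\ 1\in I\\ \neg\chi^\circ&\text{if }0\in I,\ 1\notin I\\ \mathit{false}&\text{if }0\notin I,\ 1\notin I.\end{cases}$$

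*The* flattening *$\phi^\flat$ of a state formula is obtained by rewriting $\phi$ as a Boolean combination of guarded formulas $P_I\psi$, and replacing each of them by $P_I(\psi^\circ)$.*

Thus $\phi^\flat$ is a Boolean combination of PLTL formulas.

**Proposition 1.** *For every state formula $\phi$ and every automaton $M$ there is a finite automaton $M^+\sim M$ such that $M^+\models\phi$ if and only if $M\models\phi^\flat$.*

*Proof.* We may assume that $\phi$ is a Boolean combination of guarded formulas. Let $\Gamma$ be a finite set of LTL formulas that is closed under subformulas and contains the erasures of all subformulas of $\phi$. The *type* $t(s)$ of an infinite word $s$ is the set of members of $\Gamma$ that it satisfies. By (6) and induction on formulas, there is a function $\beta$ with $t(xs)=\beta(x,t(s))$ for all letters $x$ and words $s$.

Let $\pi(q,t)$ be the probability that the trace of $M$ from state $q$ has type $t$. Then

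$$\pi(q,t)=\sum_{q'}\ \sum_{t':\,\beta(L(q),t')=t}\theta_{qq'}\,\pi(q',t'). \tag{7}$$

The states of $M^+$ are the pairs $(q,t)$ with $\pi(q,t)>0$, labeled $L(q)$, and a new initial state $*$, labeled $L(1)$. The transition from $*$ to $(q',t')$ has probability $\theta_{1q'}\pi(q',t')$. The transition from $(q,t)$ to $(q',t')$ has probability

$$\frac{\theta_{qq'}\,\pi(q',t')}{\pi(q,t)}\quad\text{if }\beta(L(q),t')=t,$$

and there are no other transitions. By (7) the rows sum to one.

Annotate a run $q_0q_1\dots$ of $M$ with the types $t_i$ of the traces of its suffixes $q_iq_{i+1}\dots$. Starting from $q_0$, a given annotated prefix $(q_0,t_0)\dots(q_j,t_j)$ has probability

$$\theta_{q_0q_1}\cdots\theta_{q_{j-1}q_j}\,\pi(q_j,t_j)$$

if $t_i=\beta(L(q_i),t_{i+1})$ for all $i<j$, and probability zero otherwise. Products of transition probabilities in $M^+$ telescope to the same expression, up to the normalization at the start. Consequently, the run of $M^+$ from $(q,t)$ is distributed as the annotated run of $M$ from $q$, conditioned on $t_0=t$. The run from $*$ is distributed as the annotated run from state 1, with its first entry replaced by $*$. In particular $M^+\sim M$, and the trace from $(q,t)$ almost surely has type $t$.

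We claim that each subformula $\eta$ of $\phi$ agrees with $\eta^\circ$ on almost every run from every state $(q,t)$. The proof is by induction on $\eta$. Letters and Boolean operators are immediate. A run from $(q,t)$ never visits $*$, so by the Markov property the induction hypothesis almost surely holds for all its suffixes at once. This settles $\bigcirc$ and $\mathsf U$.

Let $\eta=P_I\chi$. By the induction hypothesis, $\chi$ and $\chi^\circ$ have the same probability from $(q,t)$. This probability is 1 if $\chi^\circ\in t$, and 0 otherwise. On almost every run it therefore equals the truth value of $\chi^\circ$. So $\eta$ holds exactly when this truth value lies in $I$, which is what $\eta^\circ$ expresses. The claim follows.

Finally, let $P_I\psi$ be one of the guarded components of $\phi$. After its first step, a run from $*$ is in a state $(q,t)$. Since $P_I\psi$ is guarded, the claim shows that $\psi$ and $\psi^\circ$ agree on almost every such run. Hence

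$$P_{M^+}(\psi)=P_{M^+}(\psi^\circ)=P_M(\psi^\circ), \tag{8}$$

where $P_{M^+}(\psi)$ denotes the probability of the runs satisfying $\psi$. This proves the proposition. ∎

We arrive at our main result.

**Theorem 2.** *For a PCTL\* state formula $\phi$, the following are equivalent in $\mathcal M^{nd}$:*

*(a) $\phi$ is identifiable, by any method;*

*(b) $\phi$ is invariant;*

*(c) $\phi$ is equivalent to $\phi^\flat$;*

*(d) $\phi$ is equivalent to a Boolean combination of PLTL formulas;*

*(e) $\phi$ is consistently $\sigma$-identifiable for the score (2).*

*Moreover, if an arbitrary state formula $\phi$ is determined at a particular $M$, then $\phi(M)=\phi^\flat(M)$.*

*Proof.* If $\phi$ is determined at $M$, then Proposition 1 gives $\phi(M)=\phi(M^+)=\phi^\flat(M)$. This proves the last statement, and that (b) implies (c). The implications from (a) to (b), from (c) to (d), and from (e) to (a) are immediate. A formula satisfying (d) is invariant and definable, so Theorem 1(ii) gives (e). ∎

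The last statement shows that a favorable source does not help. Whenever the trace distribution settles a PCTL\* query, the answer is that of its flattening.

Tolerating a numerical error does not help much either. Let $P_I\psi$ be guarded, and suppose that for every source $M$ some estimator is within $\epsilon$ of $P_M(\psi)$ with probability tending to one. The estimator has the same distribution under $M$ and $M^+$. By (8), $P_M(\psi)$ is then always within $2\epsilon$ of the LTL probability $P_M(\psi^\circ)$.

*Example 2.* The formula $P_{>0.4}\bigcirc P_{>0.9}\bigcirc a$ of [14] has the flattening $P_{>0.4}\bigcirc\bigcirc a$. A deterministic automaton for the uniform distribution on $aa\{a,b\}^\omega$ satisfies only the second formula. So the first is not identifiable.

In contrast, $P_{>1/2}\bigcirc\Diamond P_{=1}\Box a$ is equivalent to its flattening $P_{>1/2}\bigcirc\Diamond\Box a$. Both say that, with probability above $1/2$, the run ends in a bottom component labeled only by $a$. This nested formula is identifiable.

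Theorem 2 is a specific property of PCTL\*. It fails as soon as fixed points or the existential path quantifier are added.

*Example 3.* Consider the query that there is an infinite path of $a$-states from the initial state. It is written $\exists\Box a$ in CTL, and $\nu Z.(a\wedge P_{>0}\bigcirc Z)$ with a fixed point. It depends only on the skeleton, and it holds exactly when $P_M(a^j)>0$ for all $j$. So it is definable and invariant, and hence identifiable.

It is not equivalent to a Boolean combination of PLTL formulas. Given finitely many LTL formulas, there is an $N$ such that none of them distinguishes between the words $a^jb^\omega$ with $j\ge N$. Let $M$ be a path of $N$ $a$-states that ends in an absorbing $b$-state. Let $M'$ have an additional loop of probability $1/2$ at the last $a$-state. The given formulas have equal probabilities in $M$ and $M'$, but only $M'$ satisfies the query.

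Theorem 2 provides a syntax for the identifiable formulas. It cannot be turned into a test.

**Theorem 3.** *It is undecidable whether a PCTL formula over $\{a,b\}$ is identifiable in $\mathcal M^{nd}$.*

*Proof.* It is undecidable whether a PCTL formula $\chi$ over atomic propositions holds at some state of some finite Markov chain [4]. Number the valuations of its propositions $1,\dots,J$. Put $r_j=1/(j+2)$ and $\lambda_j=P_{=r_j}\bigcirc a$. Obtain $\chi'$ by replacing each proposition with the disjunction of the $\lambda_j$ whose valuation makes it true. Let

$$\phi=P_{=1}\bigcirc\Big(\chi'\wedge\bigvee_j\lambda_j\Big).$$

Since $\lambda_j^\circ=\mathit{false}$, the formula $\phi^\flat$ is unsatisfiable. By Theorem 2, $\phi$ is identifiable exactly when it has no finite model.

A finite model of $\phi$ gives one of $\chi$: declare each proposition true wherever its replacement holds. Conversely, let $\chi$ hold at state $q_0$ of a finite chain $\theta$, in which state $q$ has valuation $j(q)$. Take states $(q,x)$ labeled $x\in\{a,b\}$. From $(q,x)$ move to $(q',a)$ with probability $\theta_{qq'}r_{j(q)}$, and to $(q',b)$ with probability $\theta_{qq'}(1-r_{j(q)})$. The first coordinate follows the original chain, and $(q,x)$ satisfies $\lambda_j$ exactly when $j=j(q)$. So $(q_0,a)$ satisfies $\chi'\wedge\bigvee_j\lambda_j$. Adding an initial state that leads to $(q_0,a)$ gives a model of $\phi$. ∎

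## 5 Rates of Convergence and PAC Learning

We now ask how fast linear-time probabilities are learned. Let $\mathcal M_{m,p}$ be the set of automata with at most $m$ states and $p_M\ge p$, and put

$$d_m(M,M')=\max_{|w|\le2m}|P_M(w)-P_{M'}(w)|.$$

For automata with at most $m$ states, $d_m(M,M')=0$ implies $M\sim M'$ [17]. We strengthen this to a Lipschitz bound for infinite behavior.

**Theorem 4.** *For all $\Sigma$, $m$ and $p>0$ there are constants $C,c$ such that, for all $M,M'\in\mathcal M_{m,p}$ and all property automata $A$,*

$$|P_M(A)-P_{M'}(A)|\le C\,|A|^c\,d_m(M,M')\,\big(P_M(A)+P_{M'}(A)\big). \tag{9}$$

Only finitely many pairs of skeletons are involved, so we fix one pair $G,G'$. The set $Z=\Theta_G\times\Theta_{G'}$ is bounded, convex, and open in its affine hull. For $z\in Z$, describing the pair $(M,M')$, define the polynomials

$$\Delta_w(z)=P_M(w)-P_{M'}(w),\qquad\kappa(z)=\sum_{|w|\le2m}\Delta_w(z)^2.$$

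Up to constant factors, $\sqrt\kappa$ equals $d_m$. We first treat a single word.

**Lemma 3.** *For every word $w$ there is a constant $C_w$ with $|\Delta_w|\le C_w\sqrt\kappa$ on $Z$.*

*Proof.* Consider the disjoint union of the two automata, with $d\le2m$ states. Let $T_x$ be its transition matrix with the rows of all states not labeled $x$ set to zero, and let $T_w$ be the product of these matrices along $w$. Then $\Delta_w=uT_we$. Here the row vector $u$ is the indicator of the two initial states, and the column vector $e$ is $1$ on $M$ and $-1$ on $M'$.

By Hilbert's basis theorem, the $\mathbb R[z]$-module generated by all vectors $uT_w$ is generated by the $uT_v$ with $|v|\le K$, for some $K$. Since $Z$ is bounded, each fixed $uT_w$ is a linear combination of these generators with coefficients that are bounded on $Z$.

Fix $z$, and let $r\le d$ be the dimension of the span of the generators at $z$. This span is invariant under every $T_x$. As its basis choose $r$ generators that span a parallelepiped of maximal volume. By Cramer's rule all generators have coordinates in $[-1,1]$. The image of a basis vector under $T_x$ is some $uT_w$ with $|w|\le K+1$. Its coordinates are therefore bounded by a constant $B\ge1$ that does not depend on $z$.

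In this basis, $u$ and the $T_x$ form a point of the following compact set. It consists of all $r$-dimensional systems $(\tilde u,(\tilde T_x)_x)$ with entries in $[-B,B]$ for which the vectors $\tilde u\tilde T_v$, $|v|\le K$, include all standard unit vectors. For each such system, the span of $\{\tilde u\tilde T_v:|v|\le i\}$ grows strictly with $i$ until it is the whole space. So the vectors with $|v|<r$ span $\mathbb R^r$. By compactness, the $r$-th singular value of the matrix with these rows has a positive lower bound.

It follows that the basis vectors are combinations of the $uT_v$ with $|v|<d$, with coefficients bounded independently of $z$. The same then holds for each fixed $uT_w$. Multiplying by $e$ proves the lemma. ∎

Lemma 3 gives no control on the growth of $C_w$, so we cannot simply pass to infinite words. Instead we convert it into a statement about orders of vanishing, which is preserved under smooth limits. We use Hironaka's resolution theorem [13], in the following form, which is standard in singular learning theory [19, Theorem 2.3].

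*Let $\kappa\ge0$ be real analytic and non-constant near $z_0$, with $\kappa(z_0)=0$. There is a proper real analytic map $\Pi$ from a real analytic manifold onto a neighborhood of $z_0$ such that every zero of $\kappa\circ\Pi$ is the origin of local coordinates $y$ in which $\kappa\circ\Pi=y^{2\alpha}$, for some multi-index $\alpha$.*

*Proof of Theorem 4.* If $\kappa$ vanishes identically, then all pairs in $Z$ are trace equivalent by Lemma 3, and there is nothing to prove. Otherwise, by compactness, it suffices to prove (9) near each $z_0\in Z$ whose coordinates are at least $p$. Inequality (9) is trivial wherever $\kappa$ is bounded away from zero. So assume $\kappa(z_0)=0$.

Resolve $\kappa$ on a neighborhood of $z_0$ in which all coordinates exceed $p/2$. The preimage of a smaller compact neighborhood is compact. Apart from a part on which $\kappa\circ\Pi$ is bounded away from zero, it is covered by finitely many closed coordinate cubes, centered at the origin, on which $\sqrt{\kappa\circ\Pi}=|y^\alpha|$. These cubes do not depend on $A$. Fix one of them.

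Let $k=|A|$. For the pair $(M,M')$ given by $\Pi(y)$, put

$$F(y)=P_M(A)-P_{M'}(A),\qquad S(y)=P_M(A)+P_{M'}(A).$$

We will show that $|F|\le Ck^{|\alpha|}|y^\alpha|S$, with $C$ independent of $A$.

*Step 1: derivatives.* Let $U$ be a polynomial with non-negative coefficients and degree at most $N$. Differentiating each monomial shows that, where all coordinates are at least $p/2$,

$$|\partial^\gamma U|\le(2N/p)^{|\gamma|}\,U. \tag{10}$$

Let $R=U/V$ be as in Lemma 1(i). Apply Leibniz's rule to $U=RV$, and use (10) and induction on $|\gamma|$. This gives $|\partial^\gamma R|\le C_\gamma k^{|\gamma|}R$. The derivatives of $\Pi$ are bounded on the cube. So the chain rule yields

$$|\partial^\gamma F|\le C_\gamma k^{|\gamma|}S,\qquad|\partial^\gamma S|\le C_\gamma k^{|\gamma|}S, \tag{11}$$

with new constants $C_\gamma$ that are still independent of $A$.

*Step 2: vanishing.* We claim that, for each coordinate $i$,

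$$\partial_i^{\,r}F=0\quad\text{on }\{y_i=0\},\qquad0\le r<\alpha_i. \tag{12}$$

In this step, and only here, constants may depend on $A$.

Let $W_j$ be the event that the set of states visited by $A$ at times $j+1,\dots,2j$ is accepting. It depends only on the first $2j$ letters. Put $F_j=P_M(W_j)-P_{M'}(W_j)$. This is a finite sum of functions $\Delta_w\circ\Pi$, so Lemma 3 gives $|F_j|\le C_j|y^\alpha|$. Hence $F_j$ satisfies (12).

Consider the product of either automaton with $A$. Except with probability $O(\rho^j)$, for some $\rho<1$ and uniformly on the cube, it has entered a bottom component by time $j$ and visits all states of that component during the next $j$ steps. In that case $W_j$ almost surely coincides with acceptance. Thus $F_j\to F$, and the events $W_{j+1}\setminus W_j$ and $W_j\setminus W_{j+1}$ have probability $O(\rho^j)$ in both automata.

The probabilities of these two events are polynomials in the transition probabilities, with non-negative coefficients and degree at most $2j+2$. By (10) and the chain rule,

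$$\partial^\gamma(F_{j+1}-F_j)=O(j^{|\gamma|}\rho^j).$$

This is summable in $j$. So all derivatives of $F_j$ converge uniformly to those of $F$, and (12) follows.

*Step 3: Taylor expansion.* Fix $y$ in the cube, and let $J=\{i:|y_i|\le1/k\}$. Let $\gamma_i=\alpha_i$ for $i\in J$, and $\gamma_i=0$ otherwise. Let $Q$ be the box of points $y'$ with $y'_i$ between $0$ and $y_i$ for $i\in J$, and $y'_i=y_i$ otherwise.

The identities (12) remain valid after differentiation in coordinates other than $i$. We can therefore apply Taylor's theorem successively in the coordinates of $J$, and obtain

$$|F(y)|\le|y^\gamma|\,\sup_Q|\partial^\gamma F|\le C_\gamma\,k^{|\gamma|}\,|y^\gamma|\,\sup_QS.$$

The box has diameter $O(1/k)$, and $|\nabla S|=O(kS)$ by (11). Gronwall's inequality gives $\sup_QS=O(S(y))$. Finally, $k|y_i|>1$ for $i\notin J$, so $k^{|\gamma|}|y^\gamma|\le k^{|\alpha|}|y^\alpha|$. Only finitely many $\gamma$ occur, and therefore

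$$|F(y)|\le C\,k^{|\alpha|}\,|y^\alpha|\,S(y).$$

Taking the largest constant and exponent over the finitely many cubes, neighborhoods and pairs of skeletons proves (9). ∎

**Corollary 2.** *For every source $M^*\in\mathcal M^{nd}$ there are constants $C,c$ such that, almost surely, for all large $n$, all learned models $M$, and all property automata $A$,*

$$|P_M(A)-P_{M^*}(A)|\le C\,|A|^c\sqrt{g(n)/n}\;\big(P_M(A)+P_{M^*}(A)\big).$$

*Proof.* By Theorem 1(i), $M^*$ and the learned models eventually lie in one set $\mathcal M_{m,p}$ that depends only on $h(M^*)$. By the same statement and (3), $d_m(M,M^*)=O(\sqrt{g(n)/n})$. Apply Theorem 4. ∎

With $g(n)$ of order $\log^2n$ the rate is $n^{-1/2}\log n$. This is within a logarithmic factor of the rate for estimating the bias of a coin. The error is relative, so the bound is informative also for events that are far too rare to occur in the data.

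When bounds on the model are known, we obtain a PAC guarantee that is uniform in both the source and the query.

**Corollary 3.** *Fix $\Sigma,m,p$, and let $0<\epsilon,\delta<1$. For every $M^*\in\mathcal M_{m,p}$, a sample of $O(k^{2c}\epsilon^{-2}\log(2/\delta))$ traces of length $2m$ suffices to find an automaton $M$ such that, with probability at least $1-\delta$,*

$$|P_M(A)-P_{M^*}(A)|\le\epsilon\,P_{M^*}(A)\qquad\text{for all }A\text{ with }|A|\le k.$$

*Proof.* Let $C,c$ be as in Theorem 4, and $\eta=\epsilon/(6Ck^c)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical frequencies of prefixes of length at most $2m$ are within $\eta$ of their probabilities. Choose $M\in\mathcal M_{m,p}$ to minimize the largest deviation from these frequencies. Then $d_m(M,M^*)\le2\eta$. By (9), the error is at most $\frac\epsilon3(P_M(A)+P_{M^*}(A))$, which implies the claim. ∎

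The dependence on $p$ in Theorem 4 is necessary by Example 1(a). The polynomial factor is necessary as well, and its degree must grow with $m$.

*Example 4.* Fix $j\ge2$, and let $k\ge4j$. From an initial $a$-state, move to an $a$-state $i\in\{0,\dots,j\}$ with probability $2^{1-j}\binom ji$. The automaton $M$ uses the even $i$, and $M'$ uses the odd $i$. State $i$ loops with probability $\frac12+\frac ik$, and otherwise moves to an absorbing $b$-state. Both automata lie in $\mathcal M_{m,p}$ with $m=\lfloor j/2\rfloor+3$ and $p=2^{-j}$.

Each $\Delta_w$ is a $j$-th finite difference of a polynomial with step $1/k$, so $d_m(M,M')=O(k^{-j})$. Let $A$ accept the words that begin with $a^{k+2}$, so that $|A|=k+4$. As $k\to\infty$,

$$\frac{|P_M(A)-P_{M'}(A)|}{P_M(A)+P_{M'}(A)}\longrightarrow\Big(\frac{e^2-1}{e^2+1}\Big)^j>0.$$

Hence (9) requires $c\ge j$.

In a trace equivalent pair with these skeletons, the two sets of loop probabilities coincide. So the parameters of $(M,M')$ have distance at least $1/(2k)$ from those of any such pair. An argument that first bounds this parameter distance could therefore give only a bound of order $d_m^{1/j}$, whereas (9) is linear in $d_m$.

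## 6 Conclusion

For finite probabilistic automata observed through their traces, the identifiable part of PCTL\* is exactly the Boolean closure of PLTL. The obstacle to identifying more is that hidden states can anticipate the future without any visible effect. Determinism excludes this, and then all of PCTL\* is identifiable. In both cases one penalized likelihood score attains the limit of what is possible, and it learns all ω-regular probabilities at almost the parametric rate.

These results concern the information in the data. The learner is computable, but we have not shown it to be efficient, and the proof of Theorem 4 gives no explicit values for $C$ and $c$. It remains open whether $c$ can be taken linear in the number of states, which would match Example 4. Example 3 shows that fixed point logics contain further identifiable properties. Theorem 1 applies to these whenever they are definable, but we do not know a syntax that describes them.

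## References

1. Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)
2. Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Transactions on Information Theory 37(4), 1034–1054 (1991)
3. Bazille, H., Genest, B., Jegourel, C., Sun, J.: Global PAC bounds for learning discrete time Markov chains. In: Proceedings of CAV (2020)
4. Chodil, M., Kučera, A.: The finite satisfiability problem for PCTL is undecidable. In: Proceedings of LICS (2024)
5. Clarke, E.M., Draghicescu, I.A.: Expressibility results for linear-time and branching-time logics. In: Lecture Notes in Computer Science, vol. 354, pp. 428–437. Springer (1989)
6. Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. Journal of the ACM 42(4), 857–907 (1995)
7. Cover, T.M.: On determining the irrationality of the mean of a random variable. Annals of Statistics 1(5), 862–871 (1973)
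8. Daca, P., Henzinger, T.A., Křetínský, J., Petrov, T.: Linear distances between Markov chains. In: Proceedings of CONCUR (2016), arXiv:1605.00186
9. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Annals of Statistics 22(1), 106–117 (1994)
10. Denis, F., Esposito, Y.: Learning classes of probabilistic automata. In: Proceedings of COLT (2004)
11. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer, 2nd edn. (1998)
12. de la Higuera, C., Thollard, F.: Identification in the limit with probability one of stochastic deterministic finite automata. In: Proceedings of ICGI (2000)
13. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. Annals of Mathematics 79, 109–326 (1964)
14. Jaeger, M.: Identifiability of model properties in over-parameterized model classes. In: Proceedings of ECML PKDD (2013)
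15. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning probabilistic automata for model checking. In: Proceedings of QEST (2011)
16. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning deterministic probabilistic automata from a model checking perspective. Machine Learning 105(2), 255–299 (2016)
17. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
18. Solan, E.: Continuity of the value of competitive Markov decision processes. Journal of Theoretical Probability 16, 831–845 (2003)
19. Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)
20. Wild, P., Schröder, L., Pattinson, D., König, B.: A van Benthem theorem for quantitative probabilistic modal logic. arXiv:1810.04722 (2018)
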